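# A Short Convergence Proof for Long-Run CVaR Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Cao, Hu, Hu, and Xia (2026) introduced a single trajectory algorithm for minimizing the long-run conditional value at risk (CVaR) of a finite Markov decision process. Their main theorem says that a deterministic policy with a strict action gap is locally optimal and attracts almost every run that comes close to it late enough. We give a short self-contained proof of this theorem, and of the two tracking theorems behind it, under weaker assumptions. We compare the estimates with fixed targets instead of following moving ones. The quantile, $Q$-function, and policy recursions then all satisfy the same scalar inequality. The proof uses no densities, mixing rates, update cycles, or second order expansions.

**Key words:** Long-Run CVaR, Reinforcement Learning, Stochastic Approximation, Local Stability

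## 1. Introduction

A controller that runs indefinitely may be judged by its most expensive periods as well as by its average cost. The long-run CVaR criterion does this by averaging the upper tail of the steady state cost of one period.

Xia et al. (2023) combined the variational formula of Rockafellar and Uryasev (2002) with policy improvement to characterize local optima when the model is known. Rojas and Lee (2025) gave a learning method whose analysis assumes balanced updates. Wang et al. (2026), cited below as [W], proposed three coupled recursions for the value at risk (VaR), a $Q$-function, and the policy. They proved that the first two track their policy dependent targets, even with unbalanced updates, and deduced local stability of the third. We know of no other proof of these results.

Most of the work in [W] comes from the motion of the targets. To follow that motion, its authors prove Lipschitz bounds for the stationary distribution, the quantile, and a family of Poisson solutions. They then carry the resulting errors through cycles in which every $Q$ entry is updated.

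We instead fix an arbitrary policy $d$ and consider the late times at which the current policy is near $d$. The policy moves slowly, so it has also been near $d$ throughout a long preceding window. In that window the estimates can be compared with constants. For the VaR estimate, monotonicity replaces the running threshold by a fixed one, and a single linear system handles the Markov noise. For the $Q$ estimate, each entry is treated separately, and the projection can only help. Compactness of the policy space then gives tracking along the whole run.

Two further observations finish the proof. First, the policy update never increases the probability of a nongreedy action, so the distance to the candidate $d^*$ becomes monotone. Second, comparing a nearby policy with $d^*$ at the nearby policy's own VaR proves local optimality with no remainder term. Table 1 compares the two proofs.

**Table 1.** Ingredients of the two proofs.

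| Step | [W] | This paper |
|---|---|---|
| Dependence on the policy | Lipschitz bounds (Lemmas 2, A.1) | Continuity |
| Markov noise | Geometric mixing and jointly Lipschitz Poisson solutions (Lemma A.2) | One linear system, with threshold and policy fixed |
| $Q$ noise | Maximal second moment of the VaR iterates (Lemma 3) | A variance bound free of those iterates |
| VaR tracking | Variation of constants with a moving root (Lemma A.3) | Inequality (6) |
| $Q$ tracking | Projected update cycles (Lemma A.5) | Inequality (6) |
| Policy convergence | Estimate of the projection correction | Monotonicity and inequality (6) |
| Local optimality | Quadratic remainder (Proposition 3) | Exact comparison |

The tools we combine are classical. Inequalities like (6) go back to Dvoretzky (1956) and Derman and Sacks (1959), and our Lemma 2 is a localized form of their argument. Freezing a slow variable is the basic idea of two timescale stochastic approximation (Borkar 1997; see Karmakar and Bhatnagar 2018 for Markov noise). The Poisson equation device is developed in Benveniste et al. (1990), and successive shrinking of a maximum norm bound in Tsitsiklis (1994). Our optimality argument is the policy improvement step of Xia et al. (2023), applied from a nearby policy to $d^*$. The order of the three theorems and the use of a gap neighborhood follow [W]. We invoke no stochastic approximation theorem and no result of [W].

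The paper makes two contributions.

1. It proves Theorems 1–3 of [W] from one elementary lemma on real sequences. Irreducibility replaces uniform minorization, uniqueness of quantiles replaces the density conditions, and the $Q$ updates need only outpace the policy updates.
2. It sharpens the policy rate of [W] to an eventual identity and recovers the mean CVaR extension.

Section 2 recalls the model and the algorithm, Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

## 2. The Long-Run CVaR Learning Problem

The model and the algorithm in this section are those of [W].

### 2.1. Preliminaries

The state space $\mathcal S$ and the action sets $\mathcal A(s)$ are finite. A feasible pair $i=(s,a)$ produces a cost $C(i)$ with distribution function $F(\cdot;i)$ and a next state with law $p(\cdot\mid i)$. The cost and the next state may be dependent. The set $\mathcal D$ of stationary randomized policies is compact under $\|d-d'\|=\max_s\|d(s)-d'(s)\|_1$. For $d\in\mathcal D$, put

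$$P^d(s,y)=\sum_a d(s,a)p(y\mid s,a),\qquad G^d_v(s)=\sum_a d(s,a)F(v;s,a).$$

When $P^d$ is irreducible, it has a unique stationary distribution $\mu^d$, which is strictly positive. Let $\pi^d(s,a)=\mu^d(s)d(s,a)$. The stationary cost has distribution function $F^d(v)=\sum_s\mu^d(s)G_v^d(s)$.

Fix $\phi\in(0,1)$. Let $\operatorname{VaR}^d=\inf\{v:F^d(v)\ge\phi\}$, and let $\operatorname{CVaR}^d$ be the average of the quantiles of $F^d$ over the levels in $(\phi,1)$. Let $v_{\min}$ and $v_{\max}$ be the smallest and largest VaR of the costs $C(i)$. The VaR of every mixture of their laws lies in $[v_{\min},v_{\max}]$.

**Assumption 1.** Each $C(i)$ has a finite second moment. For every $d\in\mathcal D$, the matrix $P^d$ is irreducible and $F^d(v)>\phi$ for all $v>\operatorname{VaR}^d$.

**Remark 1.** Assumptions 1, 2, and 4 of [W] imply Assumption 1. They give, respectively, the second moments, positive densities on a neighborhood of $[v_{\min},v_{\max}]$, and a strictly positive power of every $P^d$. The last property also makes $P^d$ aperiodic.

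Define

$$\tilde c(v,i)=v+\frac{\mathbb E(C(i)-v)^+}{1-\phi},\qquad \Psi_d(v)=\sum_i\pi^d(i)\tilde c(v,i).$$

For any integrable $X$, the function $v+\mathbb E(X-v)^+/(1-\phi)$ is minimized at the VaR of $X$, and its minimum is the CVaR of $X$ (Rockafellar and Uryasev 2002, Theorem 10). Thus

$$\operatorname{CVaR}^d=\Psi_d(\operatorname{VaR}^d)=\min_v\Psi_d(v).\tag{1}$$

**Lemma 1.** *Under Assumption 1, $d\mapsto\operatorname{VaR}^d$ is continuous. If $P^d$ is aperiodic, the CVaR of the time $n$ cost under $d$ converges to $\operatorname{CVaR}^d$ from every initial state.*

In particular, under the hypotheses of [W], $\operatorname{CVaR}^d$ equals the time averaged criterion defined there.

### 2.2. Algorithm

Fix a reference state $s^{(0)}$, a radius $Q_{\max}>0$, and deterministic sequences $\alpha_n$, $f_\beta(n)$, $\gamma_n$, and $\epsilon_n$. Let $\Pi$ be the projection onto $[-Q_{\max},Q_{\max}]$. Let $\Pi_n$ be the Euclidean projection onto the probability vectors whose entries are all at least $\epsilon_n$. Write $\delta(a)$ for the point mass at $a$. If $N_n(i)$ counts the visits to $i$ through time $n$, the gain applied to entry $i$ is

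$$b_n(i)=f_\beta(N_n(i))\,\mathbb I\{(s_n,a_n)=i\}.$$

**Algorithm 1.** Start from $s_0,v_0,Q_0,d_0$ with $\|Q_0\|_\infty\le Q_{\max}$ and all $d_0(s,a)\ge\epsilon_0$. At time $n$, draw $a_n\sim d_n(s_n)$ and observe $(C_n,s_{n+1})$, whose conditional law given the past is the one attached to $(s_n,a_n)$. Form

$$Y_n=v_n+\frac{(C_n-v_n)^+}{1-\phi}+\min_aQ_n(s_{n+1},a)-\min_aQ_n(s^{(0)},a).$$

For every pair $i$ and state $s$, set

$$v_{n+1}=v_n+\alpha_n(\phi-\mathbb I\{C_n\le v_n\}),\tag{2}$$

$$Q_{n+1}(i)=\Pi\big[(1-b_n(i))Q_n(i)+b_n(i)Y_n\big],\tag{3}$$

$$d_{n+1}(s)=\Pi_n\big[(1-\gamma_n)d_n(s)+\gamma_n\delta(\hat a_n(s))\big],\tag{4}$$

where the greedy action $\hat a_n(s)$ is the first minimizer of $Q_{n+1}(s,\cdot)$.

At a visit to $i$, the conditional mean of $Y_n$ is $(\mathcal T_{v_n}Q_n)(i)$, where

$$(\mathcal T_vQ)(i)=\tilde c(v,i)+\sum_yp(y\mid i)\min_aQ(y,a)-\min_aQ(s^{(0)},a).$$

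## 3. Convergence Analysis

We first state the scalar lemma and then apply it to each recursion. The proofs are in Appendix C. The following conditions are a subset of Assumption 3 of [W].

**Assumption 2.**

- (a) $\alpha_n>0$ is nonincreasing, $\sum_n\alpha_n=\infty$, and $\sum_n\alpha_n^2<\infty$.
- (b) $0<\gamma_n<1$, $\sum_n\gamma_n=\infty$, and $\gamma_n=o(\alpha_n)$.
- (c) $0<f_\beta(n)<1$ for $n\ge1$, and $\sum_{n\ge1}f_\beta(n)^2<\infty$.
- (d) $0<\epsilon_n\le1/\max_s|\mathcal A(s)|$ and $\epsilon_n\downarrow0$.

Call a bounded sequence $b_n\ge0$ *fast* if $\sum_nb_n=\infty$ and, for every $T>0$,

$$\sup\Big\{\sum_{k=m}^n\gamma_k:\ n\ge m,\ \sum_{k=m}^nb_k\le T\Big\}\longrightarrow0\qquad(m\to\infty),\tag{5}$$

where an empty supremum is zero. Since $\gamma_n=o(\alpha_n)$, the sequence $\alpha_n$ is fast.

Fix a sample path and a policy $d$. A statement about the index $n$ holds *eventually near $d$* if, for some $N$ and $\sigma>0$, it holds whenever $n\ge N$ and $\|d_n-d\|\le\sigma$. Finitely many such statements hold together eventually near $d$.

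**Lemma 2.** *Let $\ell\in\mathbb R$, $c\ge0$, and $b_n\ge0$. Let $\sum_ne_n$ be a convergent series, so that $E_m=\sup_{n\ge j\ge m}|\sum_{k=j}^{n}e_k|$ is finite and tends to zero. For a real sequence $x_n$, consider the inequality*

$$x_{n+1}\le\max\{\ell,\ x_n-cb_n+e_n\}.\tag{6}$$

*(a) If (6) holds at the indices $m,\dots,n-1$, then*

$$x_n\le\max\Big\{\ell,\ x_m-c\sum_{k=m}^{n-1}b_k\Big\}+E_m.$$

*(b) Under Assumption 2, suppose that $c>0$, $b_n$ is fast, and $x_n$ is bounded above. If (6) holds eventually near $d$, then for every $\eta>0$ we have $x_n\le\ell+\eta$ eventually near $d$.*

### 3.1. Tracking by the VaR Estimator

Above a fixed threshold larger than $\operatorname{VaR}^d$, recursion (2) has negative drift on average under $\mu^d$. The deviations from this average can be absorbed in a convergent series, which gives (6).

**Theorem 1.** *Under Assumptions 1 and 2, $|v_n-\operatorname{VaR}^{d_n}|\to0$ almost surely.*

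### 3.2. Tracking by the $Q$-function Estimator

Fix weights $w(i)\ge1$ and write $\|Q\|_w=\max_i|Q(i)|/w(i)$.

**Assumption 3.**

- (a) For some $\rho\in(0,1)$, every $\mathcal T_v$ is a $\rho$-contraction in $\|\cdot\|_w$. Denote its fixed point by $Q(v)$, and put $Q^d=Q(\operatorname{VaR}^d)$.
- (b) $\|Q^d\|_\infty\le Q_{\max}$ for every $d\in\mathcal D$.
- (c) Almost surely, $b_n(i)$ is fast for every $i$.

**Remark 2.** Each part follows from the corresponding part of Assumption 5 of [W]. Part (a) is imposed there on an interval of thresholds, but $\mathcal T_vQ-\mathcal T_vQ'$ does not depend on $v$.

For part (b), [W] requires $Q_{\max}>1+B\max_iw(i)/(1-\rho)$, where

$$B=\frac{\max_i\mathbb E|C(i)|+(2-\phi)V}{1-\phi}$$

and $V$ is a bound for $|v|$ on $[v_{\min},v_{\max}]$. On that interval $\|\mathcal T_v0\|_w\le B$, so $\|Q(v)\|_w\le B/(1-\rho)$, which gives (b).

For part (c), [W] requires $\sum_nb_n(i)=\infty$ and (5) with $\alpha_k$ in place of $\gamma_k$. This suffices because $\gamma_k=o(\alpha_k)$.

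The function $\tilde c(\cdot,i)$ has slopes in $[-\phi/(1-\phi),1]$. Hence part (a) gives

$$\|\mathcal T_vQ-Q(v')\|_w\le\rho\|Q-Q(v')\|_w+\frac{|v-v'|}{1-\phi}.\tag{7}$$

Taking $Q=Q(v)$ shows that $Q(\cdot)$ is continuous. By Lemma 1, so is $d\mapsto Q^d$.

**Theorem 2.** *Under Assumptions 1–3, $\|Q_n-Q^{d_n}\|_\infty\to0$ almost surely.*

### 3.3. Local Stability of the Policy

The last hypothesis is Assumption 6 of [W].

**Assumption 4.** A deterministic policy $d^*$, with $d^*(s)=\delta(a^*(s))$, satisfies $Q^{d^*}(s,a)>Q^{d^*}(s,a^*(s))$ for all $s$ and all $a\ne a^*(s)$.

**Theorem 3.** *Under Assumptions 1–4, there is a deterministic $r>0$ with the following properties.*

*(a) Almost surely, there is a finite $N_0$ such that $d_n\to d^*$ whenever $\|d_N-d^*\|\le r$ for some $N\ge N_0$. In that case $\|d_n-d^*\|$ is nonincreasing for $n\ge N$.*

*(b) $\operatorname{CVaR}^d>\operatorname{CVaR}^{d^*}$ for every $d\in\mathcal D$ with $0<\|d-d^*\|\le r$.*

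By Remarks 1 and 2, this contains the main theorem of [W], which is Theorem 3 there and writes the entry radius as $r/4$.

The next result sharpens the $O(\epsilon_n)$ bound in Theorem 4 of [W]. Its extra hypothesis is part of Assumption 3(e) there.

**Theorem 4.** *Suppose also that $\epsilon_{n-1}/\epsilon_n=1+o(\gamma_n)$. On the paths where the entry in Theorem 3(a) occurs, $d_n(s,a)=\epsilon_{n-1}$ for all $s$, all $a\ne a^*(s)$, and all large $n$.*

### 3.4. Extension to the Mean CVaR Objective

For $\lambda\ge0$, let $J_\lambda(d)=\operatorname{CVaR}^d+\lambda\sum_i\pi^d(i)\mathbb EC(i)$. The corresponding algorithm adds $\lambda C_n$ to $Y_n$, and hence adds $\lambda\mathbb EC(i)$ to $\tilde c(v,i)$.

**Corollary 1.** *Theorems 1–4 hold for this algorithm, with $J_\lambda(d)$ in place of $\operatorname{CVaR}^d$ and with $Q^d$ denoting the modified fixed point throughout.*

The radius prescribed for this case in [W] adds $\lambda\max_i\mathbb E|C(i)|$ to $B$, so Remark 2 again gives Assumption 3(b).

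## 4. Conclusions

The convergence theorems for Algorithm 1 do not require any estimate of how fast its targets move. It is enough that the targets are continuous in the policy and that the policy is slow relative to each estimate. As in [W], the policy conclusion is local, and the $Q$ analysis relies on a weighted contraction.

## References

Benveniste A, Métivier M, Priouret P (1990) *Adaptive Algorithms and Stochastic Approximations* (Springer).

Borkar VS (1997) Stochastic approximation with two time scales. *Systems & Control Letters* 29(5):291–294.

Derman C, Sacks J (1959) On Dvoretzky's stochastic approximation theorem. *Annals of Mathematical Statistics* 30:601–606.

Dvoretzky A (1956) On stochastic approximation. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, vol. I, 39–55.

Karmakar P, Bhatnagar S (2018) Two time-scale stochastic approximation with controlled Markov noise and off-policy temporal-difference learning. *Mathematics of Operations Research* 43(1):130–151.

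Rockafellar RT, Uryasev S (2002) Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* 26(7):1443–1471.

Rojas JS, Lee CG (2025) Burning RED: Unlocking subtask-driven reinforcement learning and risk-awareness in average-reward Markov decision processes. *Reinforcement Learning Journal* 6:431–477.

Tsitsiklis JN (1994) Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16:185–202.

[W] Wang Q, Cao H, Hu JQ, Hu M, Xia L (2026) Long-run conditional value at risk reinforcement learning. arXiv:2603.09734.

Xia L, Zhang L, Glynn PW (2023) Risk-sensitive Markov decision processes with long-run CVaR criterion. *Production and Operations Management* 32(12):4049–4067.

## Appendix A. Auxiliary Results

**Lemma A.1.** *Under Assumption 2, $\|d_{n+1}-d_n\|\le2\gamma_n$, and for every $a\ne\hat a_n(s)$,*

$$d_{n+1}(s,a)\le\max\{\epsilon_n,(1-\gamma_n)d_n(s,a)\}\le d_n(s,a).\tag{A.1}$$

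*Proof.* Let $x$ be a probability vector and $y=\Pi_n[x]$. Suppose that $y(a)>\max\{\epsilon_n,x(a)\}$. Then $y(a')<x(a')$ for some $a'$, and moving a little mass from $a$ to $a'$ gives a feasible vector closer to $x$. This is impossible, so $y(a)\le\max\{\epsilon_n,x(a)\}$ for every $a$.

Since $\epsilon_n$ is nonincreasing, $d_n(s,a)\ge\epsilon_n$, and (A.1) follows. Thus only the greedy entry can increase, and it increases by at most $\gamma_n$. Total mass is preserved, which gives the norm bound. ∎

The next lemma is the only probabilistic step in the analysis of the algorithm. Put

$$\xi_n=G^{d_n}_{v_n}(s_n)-\mathbb I\{C_n\le v_n\},\qquad \zeta_n(i)=b_n(i)\big[Y_n-(\mathcal T_{v_n}Q_n)(i)\big].$$

**Lemma A.2.** *Under Assumptions 1 and 2, there is an event of probability one on which the series*

$$\sum_n\alpha_n\xi_n,\qquad \sum_n\alpha_n(P^{d_n}u-u)(s_n),\qquad \sum_n\zeta_n(i)$$

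*converge for all $u\in\mathbb R^{\mathcal S}$ and all pairs $i$.*

*Proof.* A series of martingale differences with summable second moments converges almost surely. This covers the first series, because $|\xi_n|\le1$ and $\xi_n$ has mean zero given the history through $s_n$.

For the second series, write

$$(P^{d_n}u-u)(s_n)=\big[(P^{d_n}u)(s_n)-u(s_{n+1})\big]+\big[u(s_{n+1})-u(s_n)\big].$$

The first bracket is a bounded martingale difference. The second has bounded partial sums, so Dirichlet's test applies because $\alpha_n\downarrow0$. By linearity, convergence for a basis of $\mathbb R^{\mathcal S}$ gives convergence for all $u$ on one event.

For the third series, condition on the history through $a_n$. Then $b_n(i)$ is known and $\zeta_n(i)$ has mean zero. Moreover, $Y_n$ differs from the known quantity $v_n+(-v_n)^+/(1-\phi)$ by at most $|C_n|/(1-\phi)+2Q_{\max}$. Its conditional variance is therefore at most a constant $K$, whatever the value of $v_n$. Successive visits to $i$ use successive values of $f_\beta$, so

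$$\sum_n\mathbb E\zeta_n(i)^2\le K\,\mathbb E\sum_nb_n(i)^2\le K\sum_{j\ge1}f_\beta(j)^2<\infty.\qquad∎$$

## Appendix B. Proofs for Section 2

*Proof of Lemma 1.* As $d'\to d$, every limit point of $\mu^{d'}$ is stationary for $P^d$. Hence $\mu^{d'}\to\mu^d$, and $F^{d'}(v)\to F^d(v)$ for each $v$. For $\eta>0$, the strict inequalities

$$F^d(\operatorname{VaR}^d-\eta)<\phi<F^d(\operatorname{VaR}^d+\eta)$$

therefore persist with $F^{d'}$ in place of $F^d$ when $d'$ is close to $d$. They give $|\operatorname{VaR}^{d'}-\operatorname{VaR}^d|\le\eta$.

By the variational formula, the mixture of cost laws with weights $\pi$ has CVaR equal to $\min_{v\in[v_{\min},v_{\max}]}\sum_i\pi(i)\tilde c(v,i)$. This is continuous in $\pi$, since $\tilde c$ is bounded on that interval. If $P^d$ is aperiodic, the law of $(s_n,a_n)$ under $d$ tends to $\pi^d$, and the second claim follows. ∎

## Appendix C. Proofs for Section 3

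*Proof of Lemma 2.* (a) Let $j$ be the last index in $[m,n]$ with $x_j\le\ell$, or let $j=m$ if there is none. For $j\le k<n$ we have $x_{k+1}>\ell$, so (6) gives $x_{k+1}\le x_k-cb_k+e_k$. Summing gives $x_n\le x_j-c\sum_{k=j}^{n-1}b_k+E_m$. Either $x_j\le\ell$ or $j=m$, and the bound follows.

(b) Suppose that (6) holds whenever $n\ge N$ and $\|d_n-d\|\le\sigma$. Choose $T>0$ with $\sup_kx_k-cT\le\ell$. For large $n$, let $m=m(n)$ be the largest index with $\sum_{k=m}^{n-1}b_k\ge T$. Since $\sum_kb_k=\infty$, this index exists and tends to infinity. By maximality, the sum is at most $T+\sup_kb_k$. Hence, by (5), all large $n$ satisfy

$$m\ge N,\qquad E_m\le\eta,\qquad \sum_{k=m}^{n-1}2\gamma_k\le\sigma/2.$$

If also $\|d_n-d\|\le\sigma/2$, Lemma A.1 gives $\|d_k-d\|\le\sigma$ for $m\le k<n$. Part (a) now yields $x_n\le\ell+\eta$. ∎

From here on, fix a sample path in the event of Lemma A.2.

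*Proof of Theorem 1.* Recursion (2) has steps of size at most $\alpha_n$ and can be written as

$$v_{n+1}=v_n+\alpha_n\big[\phi-G^{d_n}_{v_n}(s_n)\big]+\alpha_n\xi_n.\tag{C.1}$$

The bracket is nonpositive when $v_n\ge v_{\max}$, so $v_{n+1}\le\max\{v_{\max}+\alpha_0,\ v_n+\alpha_n\xi_n\}$ for all $n$. Lemma 2(a) with $c=0$ shows that $v_n$ is bounded above. The bracket is positive when $v_n<v_{\min}$, so the same argument bounds $-v_n$ above.

Fix $d\in\mathcal D$ and $\eta>0$. Put $z=\operatorname{VaR}^d+\eta$ and $c=|F^d(z)-\phi|/2>0$. By irreducibility, the left null space of $I-P^d$ is spanned by $\mu^d$. The range of $I-P^d$ therefore consists of all vectors with $\mu^d$-mean zero. So there is a vector $u$ with

$$(G_z^d+P^du-u)(s)=F^d(z)\qquad\text{for all }s.\tag{C.2}$$

The right side equals $\phi+2c$. Keep $z$ and $u$ fixed. The left side is then continuous in the policy, so

$$(G_z^{d_n}+P^{d_n}u-u)(s_n)\ge\phi+c\tag{C.3}$$

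whenever $d_n$ is close enough to $d$.

Let $e_n=\alpha_n[\xi_n+(P^{d_n}u-u)(s_n)]$, whose series converges by Lemma A.2. If $v_n\ge z$, then $G^{d_n}_{v_n}\ge G^{d_n}_z$, so (C.1) and (C.3) give $v_{n+1}\le v_n-c\alpha_n+e_n$. If $v_n<z$, then $v_{n+1}\le z+\alpha_n$. Thus, eventually near $d$,

$$v_{n+1}\le\max\{z+\eta,\ v_n-c\alpha_n+e_n\}.$$

Lemma 2(b) gives $v_n\le\operatorname{VaR}^d+3\eta$ eventually near $d$.

For the lower bound, take $z=\operatorname{VaR}^d-\eta$ and define $c$, $u$, and $e_n$ in the same way. The right side of (C.2) is now $\phi-2c$, so the left side of (C.3) is at most $\phi-c$ for $d_n$ close to $d$. Separating the cases $v_n\le z$ and $v_n>z$ gives, eventually near $d$,

$$-v_{n+1}\le\max\{-z+\eta,\ -v_n-c\alpha_n-e_n\}.$$

Apply Lemma 2(b) again. After rescaling $\eta$, we have shown that, for every $d$ and every $\eta>0$,

$$|v_n-\operatorname{VaR}^d|\le\eta\quad\text{eventually near }d.\tag{C.4}$$

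By compactness, every subsequence has a further subsequence along which $d_n$ converges to some $d$. Along it, $v_n\to\operatorname{VaR}^d$ by (C.4) and $\operatorname{VaR}^{d_n}\to\operatorname{VaR}^d$ by Lemma 1. Hence $v_n-\operatorname{VaR}^{d_n}\to0$. ∎

*Proof of Theorem 2.* Assume also that the path satisfies Assumption 3(c), and fix $d\in\mathcal D$. Call $L>0$ *valid* if $\|Q_n-Q^d\|_w\le L$ eventually near $d$. The value $2Q_{\max}$ is valid. Given a valid $L$, put $\eta=(1-\rho)L/5$. We show that $L-\eta$ is valid.

By (7) and (C.4), eventually near $d$,

$$\|\mathcal T_{v_n}Q_n-Q^d\|_w\le M:=\rho L+\eta.$$

Fix a pair $i$ and a sign, and set

$$x_n=\pm\frac{Q_n(i)-Q^d(i)}{w(i)},\qquad e_n=\pm\frac{\zeta_n(i)}{w(i)},\qquad b_n=b_n(i).$$

Since $|Q^d(i)|\le Q_{\max}$, the projection $\Pi[y]$ always lies between $y$ and $Q^d(i)$. Hence (3) gives, eventually near $d$,

$$x_{n+1}\le\max\{0,\ (1-b_n)x_n+b_nM+e_n\}.$$

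For large $n$ we have $e_n\le\eta$. The second entry of the maximum is then at most $M+2\eta$ if $x_n\le M+\eta$, and at most $x_n-\eta b_n+e_n$ otherwise. So (6) holds eventually near $d$, with $\ell=M+2\eta$ and $c=\eta$. Lemma 2(b) gives $x_n\le M+3\eta=L-\eta$ eventually near $d$.

There are finitely many pairs and signs, so $L-\eta=(4+\rho)L/5$ is valid. By iteration, every $L>0$ is valid. Since $d\mapsto Q^d$ is continuous, the subsequence argument that ended the preceding proof gives $Q_n-Q^{d_n}\to0$. ∎

*Proof of Theorem 3.* By Assumption 4 and continuity of $d\mapsto Q^d$, there are deterministic $r,\Delta>0$ such that

$$Q^d(s,a)-Q^d(s,a^*(s))\ge\Delta\qquad\text{whenever }\|d-d^*\|\le2r\text{ and }a\ne a^*(s).\tag{C.5}$$

(a) By Theorem 2, we can choose $N_0$ so that $2\gamma_n\le r$ and $\|Q_{n+1}-Q^{d_{n+1}}\|_\infty<\Delta/2$ for all $n\ge N_0$. Suppose that $n\ge N_0$ and $\|d_n-d^*\|\le r$. Lemma A.1 gives $\|d_{n+1}-d^*\|\le2r$, so (C.5) forces $\hat a_n(s)=a^*(s)$ at every state. By (A.1), no other action gains probability. Because

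$$\|d-d^*\|=2\max_s\sum_{a\ne a^*(s)}d(s,a),$$

we get $\|d_{n+1}-d^*\|\le\|d_n-d^*\|\le r$. By induction, these conclusions hold at all times from the entry time $N$ onward.

Fix $a\ne a^*(s)$ and $\eta>0$, and put $x_n=d_n(s,a)$. Once $n\ge N$ and $\epsilon_n\le\eta$, (A.1) gives $x_{n+1}\le\max\{\eta,\ x_n-\eta\gamma_n\}$. Since $\sum_n\gamma_n=\infty$, Lemma 2(a) with $e_n=0$ gives $x_n\le\eta$ for all large $n$. Hence $d_n\to d^*$.

(b) Let $0<\|d-d^*\|\le r$. Put $q=\operatorname{VaR}^d$ and $h(s)=\min_aQ^d(s,a)$. For any policy $d'$, average the equation $Q^d=\mathcal T_qQ^d$ under $\pi^{d'}$. Since $\sum_i\pi^{d'}(i)p(y\mid i)=\mu^{d'}(y)$, we obtain the following identity, which also appears as Equation (2) of [W]:

$$\Psi_{d'}(q)=h(s^{(0)})+\sum_{s,a}\pi^{d'}(s,a)\big[Q^d(s,a)-h(s)\big].$$

By (C.5), the sum vanishes for $d'=d^*$. It is positive for $d'=d$, because $\mu^d$ is strictly positive and $d\ne d^*$. Therefore (1) gives

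$$\operatorname{CVaR}^d=\Psi_d(q)>\Psi_{d^*}(q)\ge\operatorname{CVaR}^{d^*}.\qquad∎$$

*Proof of Theorem 4.* For $a\ne a^*(s)$, put $x_n=d_n(s,a)/\epsilon_{n-1}$, which is at least $1$ by (4). For large $n$ we have $\hat a_n(s)=a^*(s)$ and $(1-\gamma_n)\epsilon_{n-1}/\epsilon_n\le1-\gamma_n/2$. Dividing (A.1) by $\epsilon_n$ then gives $x_{n+1}\le\max\{1,\ x_n-\gamma_n/2\}$. By Lemma 2(a), $x_n=1$ for all large $n$. ∎

*Proof of Corollary 1.* The term added to $\tilde c$ depends on neither $v$ nor $Q$. So (7) is unchanged, and (1) holds with $J_\lambda(d)$ in place of $\operatorname{CVaR}^d$. In Lemma A.2, the bound $|C_n|/(1-\phi)+2Q_{\max}$ increases by $\lambda|C_n|$, which only changes $K$. The proofs use the form of the cost in no other way. ∎
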